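# Conditional average treatment effect approximation with the marginal odds-ratio: sharp bounds on the cost of non-collapsibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Offset models predict the benefit of a treatment by combining a risk model with the odds-ratio from a randomized trial. They require the *conditional* odds-ratio, while trials often report the *marginal* one. We ask whether this mismatch can make an offset model a worse approximation of the conditional average treatment effect (CATE) than the average treatment effect is. Under a constant conditional odds-ratio and no unobserved confounding, we find a threshold. If no risk exceeds $u\le 1/2$, the error of the offset model is at most $u$ times that of the average treatment effect, for every covariate distribution, treatment policy and effect size. The constant is sharp, and for $u>1/2$ no finite constant exists. Higher risks are tolerated when the event rate is low, and confounding adds one explicit error term. Next, we determine exactly which conditional odds-ratios are compatible with a given marginal odds-ratio and a given $R^2$ of the outcome on the covariates. This interval holds under confounding of any strength, provided the treatment works in the same direction in treated and untreated patients.

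## 1 Introduction

Deciding whether to treat a patient requires an estimate of the benefit for that patient, the conditional average treatment effect (CATE). Randomized controlled trials (RCTs) usually supply only a population summary. Some clinical tools therefore insert the relative effect from an RCT as a fixed *offset* in a risk model fitted to observational data [2].

Van Amsterdam and Ranganath [1] observed that logistic offset models need the conditional odds-ratio, and are inconsistent when given the marginal odds-ratio. They compared such models with the *ATE-baseline*, which predicts the average treatment effect (ATE) for everyone, and found that the offset model often wins anyway. Their experiments use one binary covariate, and the mismatch grows with the prognostic strength of the covariates. It is therefore unclear whether the advantage survives with a rich risk model.

It is classical that the marginal log odds-ratio $\gamma$ is closer to zero than a constant conditional log odds-ratio $\beta$ [3, 4]; see [7] for a recent account. Neuhaus, Kalbfleisch and Hauck [5] gave the small-effect approximation $\gamma\approx(1-R^2)\beta$, where $R^2$ is the fraction of outcome variance explained by the covariates. Sadatsafavi et al. [6] showed that the marginal odds-ratio under-corrects predicted risks, and proposed an approximate remedy based on their variance. These results give the direction and approximate size of the mismatch. To our knowledge, neither a guarantee against the ATE-baseline nor a sharp finite-effect version of the $R^2$ formula is available.

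In this work we provide both. We first show that the offset model with the marginal odds-ratio removes at least half of the error of the ATE-baseline whenever all risks lie on one side of $1/2$, and that this fails as soon as risks may cross $1/2$. We then give a condition on the event rate under which high-risk patients can be included.

Next we drop all restrictions on the risks and allow unobserved confounding. We replace the approximation $\gamma\approx(1-R^2)\beta$ with an exact closed-form interval for $\beta$. The extreme cases, among all covariate distributions, are symmetric binary covariates like the one used to illustrate non-collapsibility in [1].

## 2 Offset models with the marginal odds-ratio

We consider a binary treatment $T$, binary potential outcomes $Y_0,Y_1$, the observed outcome $Y=Y_T$, and covariates $X$ of any type and dimension. Write $p_t(x)=\Pr(Y_t=1\mid x)\in(0,1)$ and $P_t=\mathbb E\,p_t(X)$. The CATE is $\tau=p_1-p_0$, and $\mathrm{ATE}=P_1-P_0$. With $\sigma$ the sigmoid function, we make the *offset assumption* throughout:

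$$\sigma^{-1}(p_1(x))-\sigma^{-1}(p_0(x))=\beta\quad\text{for all }x .$$

We exclude the trivial case $\beta=0$ and label the arms so that $\beta>0$. Thus arm 1 is the arm with the higher risk. As in [1], an RCT in the same population provides

$$\gamma=\sigma^{-1}(P_1)-\sigma^{-1}(P_0)$$

without error. We write $\theta=e^\beta$ and $\omega=e^\gamma$.

### 2.1 Estimation and metric

Let $m(x)=\Pr(Y=1\mid x)$ and $\pi(x)=\Pr(T=1\mid x)$ in the observational distribution. Positivity is not required. The offset model is $g_t(x)=\sigma(b(x)+\gamma t)$, where the unrestricted function $b$ maximizes the expected log-likelihood. Its score equation is

$$(1-\pi)g_0+\pi g_1=m, \tag{1}$$

which determines $g_0,g_1$ uniquely, with the limiting solution when $m\in\{0,1\}$. The predicted CATE is $\hat\tau=g_1-g_0$. Applying $\gamma$ directly to the true $p_0$ corresponds to $\pi\equiv0$.

Error is measured by the precision in estimation of heterogeneous effects (PEHE) [8]. With $\|\cdot\|$ the root mean square over $X$,

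$$\mathrm{PEHE}(\text{offset})=\|\tau-\hat\tau\|,\qquad \mathrm{PEHE}(\mathrm{ATE})=\mathrm{SD}(\tau).$$

**Selection on gains.** Since $Y=Y_0+T(Y_1-Y_0)$,

$$m=(1-\pi)p_0+\pi p_1+s,\qquad s(x)=\mathrm{Cov}(T,\,Y_1-Y_0\mid x).$$

Confounding therefore affects (1) only through $s$, which measures selection on gains [9]. This is the quantity that appears as the nonzero score in Example 1 of [1]. It vanishes when there is no unobserved confounding.

### 2.2 The effect of non-collapsibility

We measure non-collapsibility by $r=(\theta-\omega)/(\theta-1)$.

**Lemma 1.**

(a) $r=\mathrm{Cov}(p_0,p_1)/[P_0(1-P_1)]\in[0,1)$. In particular $0<\gamma\le\beta$.

(b) If $s=0$, then $p_0\le g_0<g_1\le p_1$ and $0\le\tau-\hat\tau\le r\tau$ for every patient.

(c) In general, $\mathrm{PEHE}(\text{offset})\le r\|\tau\|+(\omega-1)\|s\|$.

*Proof.* By the definition of an odds-ratio,

$$\tau=(\theta-1)p_0(1-p_1),\qquad \mathrm{ATE}=(\omega-1)P_0(1-P_1). \tag{2}$$

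Hence $1-r=\mathbb E[p_0(1-p_1)]/[P_0(1-P_1)]>0$. The covariance is non-negative because $p_0$ is an increasing function of $p_1$. This gives (a).

Since $\gamma\le\beta$, $g_0<p_0$ would imply $g_1<p_1$, and $g_1>p_1$ would imply $g_0>p_0$. Both contradict (1) when $s=0$. So the intervals are nested, and

$$\tau\ \ge\ \hat\tau=(\omega-1)g_0(1-g_1)\ \ge\ (\omega-1)p_0(1-p_1)=(1-r)\tau .$$

For (c), put $v_t=g_t(1-g_t)$. For fixed $\pi$ and $\gamma$,

$$\frac{\partial\hat\tau}{\partial m}=\frac{v_1-v_0}{(1-\pi)v_0+\pi v_1}.$$

This is at most $\omega-1$ in absolute value, because $v_1/v_0\in[1/\omega,\omega]$. Replace $m$ by $m-s$ and apply (b). ∎

## 3 Offset models versus the average treatment effect baseline

A more prognostic covariate increases $r$, which hurts the offset model. It can also increase $\mathrm{SD}(\tau)$, which hurts the ATE-baseline. We now show when the second effect must dominate.

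### 3.1 Risks below one half

**Theorem 1 (informal).** *If no risk under either treatment exceeds $u\le1/2$, then*

$$\mathrm{PEHE}(\text{offset})\ \le\ u\cdot\mathrm{PEHE}(\mathrm{ATE})+(\omega-1)\|s\|. \tag{3}$$

*The constant $u$ cannot be lowered. For $u>1/2$, no finite constant works.*

The formal statement and proof are in Appendix A.1. Exchanging both the outcome labels and the treatment labels gives the same result when all risks are at least $1-u$.

For instance, suppose there is no unobserved confounding and no patient has a risk above 25%. Then the offset model removes at least three quarters of the PEHE of the ATE-baseline, whatever the covariates and the effect size. Under confounding, (3) shows that the offset model wins whenever

$$\mathrm{SD}(\tau)>\frac{(\omega-1)\|s\|}{1-u}.$$

This gives a precise form to the finding in [1] that offset models help when the CATE varies enough.

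**Example 1: Risks on both sides of one half.** Let $s=0$, and let $\sigma^{-1}(p_0)$ take the values $\pm c-\beta/2$ with equal probability, for some $c>0$. By the symmetry of $\sigma$, the CATE is the same in both groups, so $\mathrm{PEHE}(\mathrm{ATE})=0$. However, $\gamma<\beta$. The interval $[g_0,g_1]$ is therefore strictly smaller than $[p_0,p_1]$, and $\mathrm{PEHE}(\text{offset})>0$. For small $c$ and $\beta$, all risks are arbitrarily close to $1/2$.

The two illustrations of non-collapsibility in [1] lie on opposite sides of this threshold. The one in their appendix is an instance of Example 1. In the experiment of their Figure 1 all risks are at least $1/2$, so Theorem 1 guarantees that the offset model has at most half the PEHE of the ATE-baseline.

### 3.2 Populations with high-risk patients

Many populations have a low event rate but include some patients with a risk above $1/2$. The event rate $P_1$ in the higher-risk arm of the trial tells us how far these risks may extend.

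**Theorem 2 (informal).** *If no risk exceeds*

$$1-P_1-(\sqrt2-1)\sqrt{P_1(1-P_1)}, \tag{4}$$

*then $\mathrm{PEHE}(\text{offset})\le\mathrm{PEHE}(\mathrm{ATE})+(\omega-1)\|s\|$. The constant $\sqrt2-1$ cannot be lowered.*

For event rates of 20%, 10% and 5%, condition (4) allows individual risks up to 63%, 77% and 85%.

## 4 Bounding the conditional odds-ratio under unobserved confounding

We now allow arbitrary risks and ask how far $\beta$ can be from $\gamma$. From the observational data we use one number,

$$R^2=\frac{\mathrm{Var}(m(X))}{\mathrm{Var}(Y)},\qquad R\ge0 .$$

This is the population version of Tjur's coefficient of discrimination [12], for a risk model that ignores treatment. We assume only that

$$p_0(x)\le m(x)\le p_1(x)\quad\text{for all }x. \tag{5}$$

We have $m-p_0=\mathbb E[T(Y_1-Y_0)\mid x]$ and $p_1-m=\mathbb E[(1-T)(Y_1-Y_0)\mid x]$. So (5) says that, given $x$, the average effect is not reversed among the treated or among the untreated. It holds when $s=0$, and under monotone treatment response [11]. It also holds with an unobserved confounder of any strength, if the effect has the same sign at all levels of that confounder.

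**Theorem 3 (informal).** *Let $\psi=\tanh(\gamma/4)$ and $\bar R=\max(R,\psi)$. Under (5),*

$$\underbrace{2\operatorname{artanh}\bar R-2\operatorname{artanh}(\bar R-2\psi)}_{\beta_-}\ \le\ \beta\ \le\ \underbrace{2\operatorname{artanh}(R+2\psi)-2\operatorname{artanh}R}_{\beta_+},$$

*with $\beta_+=\infty$ if $R+2\psi\ge1$. Every finite value in this interval is possible.*

The formal statement and proof are in Appendix A.2. For fixed $R$ and $\gamma\to0$, both endpoints equal $\gamma/(1-R^2)+O(\gamma^2)$, which recovers the approximation of [5]. The theorem also shows that $\gamma$ and $R$ bound the conditional odds-ratio exactly when $R+2\psi<1$.

### 4.1 Relative error of the offset model

The quantity $r$ increases with $\theta$. When $\beta_+$ is finite,

$$e^{\beta_+}-1=\frac{4\psi}{(1+R)(1-R-2\psi)},\qquad \omega-1=\frac{4\psi}{(1-\psi)^2}.$$

Substituting into $1-r=(\omega-1)/(\theta-1)$ gives

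$$r\le\Big(\frac{R+\psi}{1-\psi}\Big)^2, \tag{6}$$

with equality at $\beta=\beta_+$. When $\beta_+=\infty$, (6) holds trivially.

If $s=0$, Lemma 1 shows that (6) bounds the fraction of any patient's CATE that the offset model misses. It also shows that the offset model beats the ATE-baseline whenever $\mathrm{SD}(\tau)/\mathrm{ATE}>r/\sqrt{1-r^2}$, with no restriction on the risks.

### 4.2 Numerical illustration

Table 1 evaluates Theorem 3 for protective treatments, for which the odds-ratios are $e^{-\gamma}$ and $e^{-\beta}$.

**Table 1.** Range of the conditional odds-ratio, to three decimals.

| marginal odds-ratio | $R^2=0.05$ | $R^2=0.15$ |
|---|---|---|
| 0.9 | 0.894 to 0.896 | 0.881 to 0.886 |
| 0.7 | 0.673 to 0.695 | 0.629 to 0.676 |
| 0.5 | 0.436 to 0.499 | 0.353 to 0.482 |

## 5 Discussion

We studied the cost of using the marginal odds-ratio in an offset model. Without selection on gains, and with risks on one side of $1/2$, the model has at most half the error of the ATE-baseline. For arbitrary risks, and under confounding that satisfies (5), two summary statistics confine the conditional odds-ratio to a sharp interval. These results require no refitting, so they can be applied to models that are already in use.

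Our results concern population limits with an unrestricted risk model. They rely on the offset assumption and on an exact $\gamma$ from the same population. The constants in Theorems 1 and 2 are optimal uniformly over effect sizes, and may be improvable for a particular effect size. Theorem 3 is sharp given $\gamma$ and $R$, and the full observational distribution may narrow it. Future work could account for estimation error and study hazard-ratio offsets.

## References

1. van Amsterdam WAC, Ranganath R. Conditional average treatment effect estimation with marginally constrained models. arXiv:2204.13975.
2. Candido dos Reis FJ, et al. An updated PREDICT breast cancer prognostication and treatment benefit prediction model with independent validation. Breast Cancer Research. 2017;19:58.
3. Gail MH, Wieand S, Piantadosi S. Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. Biometrika. 1984;71:431–444.
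4. Neuhaus JM, Jewell NP. A geometric approach to assess bias due to omitted covariates in generalized linear models. Biometrika. 1993;80:807–815.
5. Neuhaus JM, Kalbfleisch JD, Hauck WW. A comparison of cluster-specific and population-averaged approaches for analyzing correlated binary data. International Statistical Review. 1991;59:25–35.
6. Sadatsafavi M, Tavakoli H, Safari A. Minding non-collapsibility of odds ratios when recalibrating risk prediction models. arXiv:2110.08648.
7. Colnet B, Josse J, Varoquaux G, Scornet E. Risk ratio, odds ratio, risk difference... Which causal measure is easier to generalize? arXiv:2303.16008.
8. Hill JL. Bayesian nonparametric modeling for causal inference. Journal of Computational and Graphical Statistics. 2011;20:217–240.
9. Heckman JJ, Urzua S, Vytlacil E. Understanding instrumental variables in models with essential heterogeneity. Review of Economics and Statistics. 2006;88:389–432.
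10. Karlin S, Studden WJ. Tchebycheff Systems: With Applications in Analysis and Statistics. Interscience; 1966.
11. Manski CF. Monotone treatment response. Econometrica. 1997;65:1311–1334.
12. Tjur T. Coefficients of determination in logistic regression models. The American Statistician. 2009;63:366–372.

## A Appendix

### A.1 Comparison with the ATE-baseline

We work in the setting of Section 2.

**Theorem 1 (formal version).** *If $p_1\le u\le1/2$ almost surely, then (3) holds. Among models with $s=0$ and $p_1\le u$, the supremum of $\mathrm{PEHE}(\text{offset})/\mathrm{PEHE}(\mathrm{ATE})$ is $u$ when $0<u\le1/2$. When $u>1/2$, there is such a model with $\mathrm{PEHE}(\text{offset})>\mathrm{PEHE}(\mathrm{ATE})=0$.*

**Theorem 2 (formal version).** *If $p_1\le u$ almost surely and $u$ is at most (4), then $\mathrm{PEHE}(\text{offset})\le\mathrm{PEHE}(\mathrm{ATE})+(\omega-1)\|s\|$. This is false if $\sqrt2-1$ in (4) is replaced by any smaller constant.*

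The proofs reduce the problem to a two-point distribution, an idea from classical moment theory [10]. Put $k=1-1/\theta$. Then $p_0=h(p_1)$, where

$$h(p)=\frac{(1-k)p}{1-kp}$$

is increasing and strictly convex, with $h(0)=0$. If $p_1$ is constant, then $r=0$ and both inequalities follow from Lemma 1(c). Otherwise, by Lemma 1(c), it suffices to bound

$$K=\frac{r\|\tau\|}{\mathrm{SD}(\tau)}=r\sqrt{1+\frac{\mathrm{ATE}^2}{\mathrm{Var}(\tau)}} \tag{7}$$

by $u$ and by $1$, respectively. In both theorems $P_1+u\le1$. By Lemma 2 below, we may therefore assume that $p_1=u$ with probability $w$ and $p_1=a$ with probability $w'=1-w$, where $0<a<P_1<u$.

*Proof of Theorem 1.* Put

$$\Delta=h(u)-h(a),\qquad \rho=\frac{h(a)}{h(u)},\qquad \eta=\frac{1-u}{1-a}.$$

By (2) and Lemma 2,

$$\begin{aligned}
P_0&=h(u)(w'\rho+w), & 1-P_1&=(1-a)(w'+w\eta),\\
\mathrm{Cov}(p_0,p_1)&=ww'(u-a)\Delta, & \|\tau\|&=(\theta-1)h(u)(1-a)\sqrt{w'\rho^2+w\eta^2},\\
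\mathrm{SD}(\tau)&\ge(\theta-1)(1-a-u)\sqrt{ww'}\,\Delta .
\end{aligned}$$

With Lemma 1(a), this gives

$$K\le\frac{u-a}{1-a-u}\cdot\frac{N(\eta)}{D(\eta)},\qquad N(\eta)=\frac{\sqrt{ww'(w'\rho^2+w\eta^2)}}{w'\rho+w},\qquad D(\eta)=w'+w\eta .$$

The first factor is at most $u/(1-u)$, because $u\le1/2$.

We next locate $\eta$. The ratio of the CATE at $u$ to the CATE at $a$ is $\eta/\rho$. By Lemma 2 this ratio exceeds $1$, so $\eta\ge\rho$. Also,

$$u\rho=a\,\frac{1-ku}{1-ka}\ \ge\ a\eta=\eta-(1-u),$$

so $\eta\le1-u(1-\rho)$. Lemma 3 now gives $N(\eta)/D(\eta)\le1-u$. Hence $K\le u$.

For sharpness, fix a two-point distribution $p$ for $p_1$, with mean $P$. Take $T$ independent of everything else and let $\beta\to0$. Put $v=p(1-p)$ and $r_0=\mathrm{Var}(p)/[P(1-P)]$. Then $\tau/\beta\to v$ and $r\to r_0$. By the nesting in Lemma 1(b), $\hat\tau/\beta\to(1-r_0)v$. If $v$ is not constant, we obtain

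$$\frac{\mathrm{PEHE}(\text{offset})}{\mathrm{PEHE}(\mathrm{ATE})}\to\frac{r_0\|v\|}{\mathrm{SD}(v)}. \tag{8}$$

Put mass $w$ at $u$ and the rest at $a$. As $a\to0$, the limit (8) tends to $u\sqrt{1-w}/(1-wu)$, which tends to $u$ as $w\to0$. For $u>1/2$, use Example 1. ∎

*Proof of Theorem 2.* For a two-point distribution, $\mathrm{Var}(p_0)=\lambda\,\mathrm{Cov}(p_0,p_1)$, where $\lambda$ is the slope in Lemma 2. Using $\lambda\ge P_0/P_1$, $a<P_1$ and Lemma 1(a),

$$\mathrm{Var}(\tau)\ge(\theta-1)^2(1-P_1-u)^2\,\frac{P_0}{P_1}\,rP_0(1-P_1).$$

By (2), $\mathrm{ATE}=(\theta-1)(1-r)P_0(1-P_1)$. Substituting into (7) and using (4),

$$K^2\le r^2+r(1-r)^2\frac{P_1(1-P_1)}{(1-P_1-u)^2}\le r^2+(1+\sqrt2)^2r(1-r)^2 .$$

The right side equals

$$1-(1-r)\big((1+\sqrt2)r-1\big)^2\le1. \tag{9}$$

For sharpness, fix $0<c<\sqrt2-1$ and set $r_0=\sqrt2-1$. For small $P$, put

$$V=P(1-P),\qquad u=1-P-c\sqrt V,\qquad a=P-\frac{r_0V}{u-P}\in(0,P).$$

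The distribution on $\{a,u\}$ with mean $P$ has variance $r_0V$. For it, $\mathbb Ev=(1-r_0)V$ and $\mathrm{Var}(v)=(1-a-u)^2r_0V$. The square of the limit (8) is therefore

$$r_0^2+\frac{r_0(1-r_0)^2V}{(1-a-u)^2}\ \longrightarrow\ r_0^2+\frac{r_0(1-r_0)^2}{c^2}\qquad(P\to0).$$

This exceeds $1$, because (9) is an equality at $r=r_0$ and $1/c>1+\sqrt2$. ∎

**Lemma 2.** *Suppose $p_1\le u$ is not constant and $P_1+u\le1$. There is a distribution for $p_1$ on two points $\{a,u\}$, with $0<a<P_1<u$, that has the same $P_0$, $P_1$ and $r$, and no larger $\mathrm{SD}(\tau)$. The slope $\lambda=(h(u)-h(a))/(u-a)$ satisfies $P_0/P_1\le\lambda<1$. For the two-point distribution, $\tau$ is larger at $u$ than at $a$, and*

$$\mathrm{SD}(\tau)\ge(\theta-1)(1-a-u)\,\mathrm{SD}(p_0).$$

*Proof.* Strict convexity gives $h(P_1)<P_0<P_1h(u)/u$. Let $\ell$ be the line through $(P_1,P_0)$ and $(u,h(u))$. Then $\ell(P_1)>h(P_1)$ and $\ell(0)<0=h(0)$. So $\ell$ meets $h$ at some $a\in(0,P_1)$. Its slope is $\lambda$, and $\ell(0)<0$ gives $\lambda\ge P_0/P_1$.

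Let $p_1^*\in\{a,u\}$ have mean $P_1$. Then $\mathbb E\,h(p_1^*)=\ell(P_1)=P_0$. So $r$ is unchanged, and by Lemma 1(a) so is $C=\mathrm{Cov}(p_0,p_1)$. Direct calculation gives

$$1/\lambda-1=(\theta-1)(1-a-u+kau)\ge(\theta-1)(1-a-u)>0 .$$

The two-point CATE $\tau^*=p_1^*-h(p_1^*)$ thus increases from $a$ to $u$, and

$$\mathrm{SD}(\tau^*)=(1-\lambda)\,\mathrm{SD}(p_1^*)=(1/\lambda-1)\,\mathrm{SD}(h(p_1^*)).$$

This proves the last claim.

For the original distribution, $\ell(p_1)-h(p_1)$ has mean zero. It is non-positive when $p_1\le a$ and non-negative when $a\le p_1\le u$. Hence

$$\lambda\mathrm{Var}(p_1)-C=\mathbb E\big[(\ell(p_1)-h(p_1))(p_1-a)\big]\ge0 .$$

It follows that $\mathrm{Var}(p_1)\ge C/\lambda=\mathrm{Var}(p_1^*)$ and $\mathrm{Cov}(\tau,p_1)\ge(1-\lambda)\mathrm{Var}(p_1)$. By Cauchy–Schwarz,

$$\mathrm{SD}(\tau)\ge(1-\lambda)\,\mathrm{SD}(p_1)\ge\mathrm{SD}(\tau^*).\qquad∎$$

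**Lemma 3.** *Let $\rho,w\in(0,1)$ and $0<u\le1/2$. If $\rho\le\eta\le1-u(1-\rho)$, then $N(\eta)\le(1-u)D(\eta)$.*

*Proof.* The function $N$ is convex, and $D$ is affine and increasing. Put $\eta_0=(1+\rho)/2$. We evaluate $N$ at three points.

First, $N(\rho)\le D(\rho)/2$, because $\sqrt{ww'}\le1/2$ and $(w'\rho+w)(w'+w\rho)\ge\rho$.

Second, $N(\eta_0)\le D(\eta_0)/2$. This follows from $D(\eta_0)^2\ge w'+w\rho$ and the identity

$$(w'\rho+w)^2(w'+w\rho)-ww'\big(4w'\rho^2+w(1+\rho)^2\big)=\rho\big[(w-w')^2(w+\rho w')+ww'^2(1-\rho)^2\big].$$

Third, $N(1)\le\sqrt{w'}\le1-w/2\le D(\eta_0)$.

On $[\rho,\eta_0]$, convexity gives $N\le D/2\le(1-u)D$. Any other admissible point is $\eta=\alpha\eta_0+(1-\alpha)$ with $2u\le\alpha\le1$. There,

$$N(\eta)\le(1-\alpha/2)D(\eta_0)\le(1-u)D(\eta).\qquad∎$$

### A.2 Sharp bounds on the conditional odds-ratio

**Theorem 3 (formal version).** *In the setting of Section 2, (5) implies $\beta_-\le\beta\le\beta_+$. Conversely, given $\gamma>0$, $R\in[0,1)$ and a finite $\beta\in[\beta_-,\beta_+]$, there is a model with a binary covariate that satisfies the offset assumption and (5), and has these three values.*

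We represent a risk function $p$ by $z=2p-1\in(-1,1)$, so that $\sigma^{-1}(p)=2\operatorname{artanh}z$. For any such $z$, define

$$y=\mathbb Ez,\qquad R^2=\frac{\mathrm{Var}(z)}{1-y^2},\qquad \kappa=1-R^2>0,\qquad c=\kappa y .$$

Then

$$\mathbb Ez^2=R^2+\kappa y^2,\qquad \mathbb E(1-z^2)=\kappa(1-y^2). \tag{10}$$

Write $z_t=2p_t-1$ and $Z_t=\mathbb Ez_t$. The addition formula for $\tanh$ gives

$$\tanh\frac\beta2=\frac{z_1-z_0}{1-z_0z_1},\qquad \tanh\frac\gamma2=\frac{Z_1-Z_0}{1-Z_0Z_1}. \tag{11}$$

*Proof of the upper bound.* Take $z=2m-1$ and $B=\tanh(\beta/2)$. By (5), $\delta_0=z-z_0$ and $\delta_1=z_1-z$ are non-negative. The first equation in (11) becomes

$$(1-Bz)\delta_0+(1+Bz)\delta_1=B(1-z^2+\delta_0\delta_1)\ge B(1-z^2).$$

Consequently,

$$\begin{aligned}
(1+BR-Bc)\delta_0+(1+BR+Bc)\delta_1&\ge B(1-z^2)\min_{\epsilon=\pm1}\frac{1+BR-\epsilon Bc}{1-\epsilon Bz}\\
&=B(1-z^2)\Big[1+B\min_{\epsilon=\pm1}\frac{R+\epsilon(z-c)}{1-\epsilon Bz}\Big].
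\end{aligned}$$

Take expectations and apply Lemma 4 below and (10). With $x_t=\mathbb E\delta_t/(1-y^2)$ and $S=B\kappa/(1+BR)\in(0,1)$, we get

$$(1-Sy)x_0+(1+Sy)x_1\ge S. \tag{12}$$

Here $Z_0=y-(1-y^2)x_0$ and $Z_1=y+(1-y^2)x_1$. Scale $x_0,x_1$ down by a common factor until (12) is an equality. This shrinks $[Z_0,Z_1]$, so the new interval has log odds-ratio $\gamma'\le\gamma$. By (11) and equality in (12),

$$\frac1{\tanh(\gamma'/2)}=\frac{1+y(x_0-x_1)+(1-y^2)x_0x_1}{x_0+x_1}=\frac1S+\frac{(1-y^2)x_0x_1}{x_0+x_1}.$$

The last term is at most $S/4$. This is clear if $x_0x_1=0$. Otherwise, by Cauchy–Schwarz,

$$S\Big(\frac1{x_0}+\frac1{x_1}\Big)\ge\big(\sqrt{1-Sy}+\sqrt{1+Sy}\big)^2=2+2\sqrt{1-S^2y^2}\ge4(1-y^2).$$

Thus

$$\frac{2\psi}{1+\psi^2}=\tanh\frac\gamma2\ge\frac{S}{1+S^2/4},$$

which gives $S\le2\psi$. Finally,

$$\tanh(\operatorname{artanh}R+\beta/2)=\frac{R+B}{1+BR}=R+S\le R+2\psi .$$

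This is $\beta\le\beta_+$. ∎

*Proof of the lower bound.* Let $R$ again belong to $m$, and put $\xi=\operatorname{artanh}R$.

If $\xi<\beta/4$, then $\beta\ge\gamma$ gives $\beta\ge4\operatorname{artanh}\bar R$. This is at least $\beta_-$, because $\bar R-2\psi\ge-\bar R$.

Now suppose $\xi\ge\beta/4$. Then $R\ge\psi$, so $\bar R=R$. Define the midpoint risk

$$p_{1/2}=\sigma(\sigma^{-1}(p_0)+\beta/2),$$

and let $R_{1/2}$ be its value of $R$. By (5), $|\sigma^{-1}(m)-\sigma^{-1}(p_{1/2})|\le\beta/2$. Lemma 5 therefore gives

$$R_{1/2}\ge R_*:=\tanh(\xi-\beta/4)\ge0 .$$

Put $b=\tanh(\beta/4)$. The bound in Lemma 6 decreases in $R_{1/2}$, so

$$2\psi\le\frac{2b(1-R_*^2)}{1-b^2R_*^2}=\frac{R_*+b}{1+bR_*}-\frac{R_*-b}{1-bR_*}=R-\tanh(\xi-\beta/2).$$

Rearranging gives $\beta\ge\beta_-$. ∎

*Proof of sharpness.* Let $X=\pm1$ with equal probability. Choose $d$ with $\max(R-\psi,0)\le d\le R+\psi$ and $d<1-\psi$, and set

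$$z_0=dX-\psi,\qquad z_1=dX+\psi .$$

The marginal log odds-ratio is $4\operatorname{artanh}\psi=\gamma$. In both groups the conditional log odds-ratio is

$$2\operatorname{artanh}(d+\psi)-2\operatorname{artanh}(d-\psi).$$

As $d$ varies, this takes every finite value in $[\beta_-,\beta_+]$. Assign treatment independently of $(Y_0,Y_1)$ given $X$, with

$$\pi(X)=\frac12+\frac{(R-d)X}{2\psi}\in[0,1].$$

Then $2m-1=RX$, so (5) holds and $m$ has the required $R$. For $\beta_-<\beta<\beta_+$, the construction also satisfies positivity. ∎

**Lemma 4.** *For any random $z\in(-1,1)$ and any $B\in[0,1)$,*

$$\mathbb E\Big[(1-z^2)\min_{\epsilon=\pm1}\frac{R+\epsilon(z-c)}{1-\epsilon Bz}\Big]\ge0 .$$

*Proof.* If $R=0$, then $z=c$ almost surely and the claim is trivial. Otherwise put

$$Q=R(1+BR),\quad L=(1+BR)z-c,\quad J=1-B^2R^2,\quad M=R^2-z^2+2cz .$$

For either sign $\epsilon$,

$$\begin{aligned}
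(R+\epsilon(z-c))(1+\epsilon Bz)&=R+Bz(z-c)+\epsilon L\\
&\ge R+Bz(z-c)-\frac{L^2+Q^2}{2Q}=\frac{JM-c^2}{2Q}.
\end{aligned}$$

Expanding both sides verifies the identity

$$(1-z^2)(JM-c^2)=(1-B^2z^2)(\kappa M-c^2)+(1-B^2)(R^2-z^2+cz)^2 .$$

Multiply the preceding inequality by $(1-z^2)/(1-B^2z^2)$ and apply this identity. The integrand in the lemma is then at least $(\kappa M-c^2)/(2Q)$. By (10), $\mathbb EM=cy$, so this lower bound has mean zero. ∎

**Lemma 5.** *If the logits of two risk functions differ by at most $A$ almost surely, their values of $\operatorname{artanh}R$ differ by at most $A/2$.*

*Proof.* Interpolate linearly between the logits, whose difference is $\phi$. Along this path $\dot z=(1-z^2)\phi/2$. Differentiating $R^2=1-\mathbb E(1-z^2)/(1-y^2)$ gives

$$(R^2)^{\textstyle\cdot}=\frac{\mathbb E[(1-z^2)(z-c)\phi]}{1-y^2}.$$

Lemma 4 with $B=0$ states that $\mathbb E[(1-z^2)|z-c|]\le R\,\mathbb E(1-z^2)$. By (10), the derivative of $R^2$ is thus at most $AR(1-R^2)$ in absolute value. So wherever $R>0$, the derivative of $\operatorname{artanh}R$ is at most $A/2$ in absolute value. Since $R$ is continuous along the path, the claim follows. ∎

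**Lemma 6.** *With $b=\tanh(\beta/4)$,*

$$\psi\le\frac{b(1-R_{1/2}^2)}{1-b^2R_{1/2}^2}.$$

*Proof.* In this proof $z=2p_{1/2}-1$, and $y,R,\kappa$ refer to this $z$. Put

$$U=b^2,\qquad J=1-UR^2,\qquad \nu=\frac1{1-Uz^2},\qquad \psi_*=\frac{b\kappa}J\in(0,1).$$

We must show $\psi\le\psi_*$. Since $z_1=(z+b)/(1+bz)$ and $z_0=(z-b)/(1-bz)$,

$$H:=\frac{Z_1-Z_0}2=b\,\mathbb E[\nu(1-z^2)],\qquad Z:=\frac{Z_1+Z_0}2=(1-U)\,\mathbb E[\nu z].$$

By (11), $H(\psi+1/\psi)=1-Z^2+H^2$. The function $\psi+1/\psi$ decreases on $(0,1)$, so it suffices to show

$$Z^2\le(1-H/\psi_*)(1-H\psi_*).$$

Direct calculation gives $1-H/\psi_*=(1-U)A_1/\kappa$ and $1-H\psi_*=(1-U)A_2/J$, where

$$A_1=\mathbb E[\nu(z^2-R^2)],\qquad A_2=\mathbb E[\nu(1-UR^2z^2)].$$

The claim thus becomes

$$\kappa J\,(\mathbb E[\nu z])^2\le A_1A_2. \tag{13}$$

Define

$$n=1-U\,\mathbb Ez^2,\qquad \alpha=\mathbb E[\nu z^2]-\frac{\mathbb Ez^2}n,\qquad W=\alpha+\frac{R^2(1-y^2)}n .$$

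Consider $f=1-1/(n\nu)$ and $g=z-y/(n\nu)$. Using $\mathbb E\nu=1+U\,\mathbb E[\nu z^2]$, we find

$$\mathbb E[\nu f^2]=U\alpha,\qquad \mathbb E[\nu g^2]=W,\qquad \mathbb E[\nu fg]=\mathbb E[\nu z]-y/n .$$

Hence $\alpha\ge0$ and, by Cauchy–Schwarz,

$$|\mathbb E[\nu z]|\le\sqrt{U\alpha W}+|y|/n .$$

By (10),

$$A_1=J\alpha+\kappa y^2/n,\qquad A_2=U\kappa W+J/n .$$

A second application of Cauchy–Schwarz gives

$$A_1A_2\ge\kappa J\big(\sqrt{U\alpha W}+|y|/n\big)^2,$$

which proves (13). ∎
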